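# A Short Proof of Asymptotic Normality for Asymmetric Kernel Regression with Strongly Mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gospodinov and Hirukawa (2008) obtain normal limits for the Nadaraya-Watson, local linear and re-weighted Nadaraya-Watson estimators based on Gamma, Inverse Gaussian and Reciprocal Inverse Gaussian kernels, for stationary strongly mixing data. This paper gives a short proof of their results at a fixed interior point. It assumes local smoothness, bounded densities, polynomially bounded conditional moments, a summability condition on the mixing coefficients, and standard rates for the smoothing parameter. Each assumption follows from one of theirs, and their condition linking the smoothing parameter to the mixing rate is dropped. One covariance bound yields both the law of large numbers and the central limit theorem, with no blocking or truncation. One exponential envelope replaces the calculation of kernel moments. Under the corresponding conditions at the origin, the argument also gives the boundary limits of the first two estimators. For the Reciprocal Inverse Gaussian kernel, the boundary result needs a restriction on the design point and a corrected variance.

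**Keywords:** Nonparametric regression; asymmetric kernels; strong mixing; central limit theorem; empirical likelihood weights.

**JEL classification numbers:** C13; C14; C22.

## 1 Introduction

This paper aims to simplify the limit theory of asymmetric kernel regression for time series. Let $\{(X_t,Y_t)\}$ be strictly stationary and strongly mixing, with $X_t\ge 0$. For a given measurable function $\phi$, the object to be estimated is

$$m(x)=E\{\phi(Y_t)\mid X_t=x\}.$$

The Gamma kernel of Chen (2000) and the Inverse Gaussian (IG) and Reciprocal Inverse Gaussian (RIG) kernels of Scaillet (2004) suit this problem because they put no mass on the negative half-line. Gospodinov and Hirukawa (2008; hereafter GH) use them in the Nadaraya-Watson (NW), local linear (LL) and re-weighted Nadaraya-Watson (RNW) estimators. Their main result, given in their Theorems 1-3, is the asymptotic normality of these estimators at an interior point. As in Masry and Fan (1997), the proof computes variances and covariances one by one, divides the sample into large and small blocks, and truncates the errors. It also uses formulae for the powers and moments of each kernel.

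Other routes are known for related problems. Rosa and Nogueira (2016) treat the undersmoothed Gamma NW estimator by a martingale central limit theorem. They assume that, given $X_t$, the past does not affect the first two conditional moments of $\phi(Y_t)$, which GH do not assume. Blocks can also be avoided by the Lindeberg method for dependent variables (Rio, 1995; Coulon-Prieur and Doukhan, 2000; Neumann, 2013). For fixed kernels and strongly mixing fields, El Machkouri (2011) applies it to density estimation, and El Machkouri, Fan and Reding (2020) to the NW estimator. That method expands a test function and then controls the dependence in the linear and quadratic terms. Closest to our probabilistic step is Lemma 3 of Bardet, Doukhan, Lang and Ragache (2008). It reduces the central limit theorem to covariances between the complex exponential of a partial sum and that of the next summand. Newman (1980) makes a related comparison for associated variables.

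We prove all the interior results of GH from three observations.

1. After centering and rescaling, the three kernels converge to the normal density under a common exponential envelope. Dominated convergence then supplies the constants. The normal approximation itself is known; see Hoffmann and Jones (2015) and Belzile, Desgagné, Genest and Ouimet (2022).
2. The covariance bound that controls the variance of a kernel sum also shows that its characteristic function is close to that of an independent sum. We combine the reduction of Bardet et al. with telescoping over the past, a device from Rio's method. Dependence is thereby removed in one step, before any Taylor expansion.
3. A geometric series reduces the RNW estimator to sums with nonrandom weight functions. The Lagrange multiplier then only has to tend to zero, and neither its rate nor its leading term is needed.

The only result on dependent variables that we quote is Davydov's covariance inequality. No lemma of GH is used.

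Section 2 defines the estimators, states the theorems and compares them with those of GH. Section 3 concludes. Appendix A contains the proofs, and Appendix B the kernel bound and Davydov's inequality.

As to notation, limits are taken as $T\to\infty$, and bounds are asserted for all large $T$. The letter $c$ denotes a finite constant that does not depend on $T$ or on time indices and may change between occurrences. For complex random variables, $Cov(U,W)=E(UW)-E(U)E(W)$.

## 2 Asymmetric Kernel Regression for Strongly Mixing Data

### 2.1 The Estimators

Let $x>0$ be the design point and $b=b_T>0$ the smoothing parameter. The kernels vanish for $u\le0$, and for $u>0$ they are

$$
\begin{aligned}
K_G(u)&=\frac{u^{x/b}e^{-u/b}}{b^{x/b+1}\Gamma(x/b+1)},\\
K_{IG}(u)&=\frac{1}{\sqrt{2\pi bu^3}}\exp\left\{-\frac{(u-x)^2}{2bx^2u}\right\},\\
K_{RIG}(u)&=\frac{1}{\sqrt{2\pi bu}}\exp\left\{-\frac{(u-x+b)^2}{2bu}\right\}\qquad(x>b).
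\end{aligned}
$$

These are standard probability densities, with means $x+b$, $x$ and $x$. Write $K$ for the kernel in use and put

$$\Delta=\int uK(u)\,du-x.$$

Thus $\Delta=b$ for the Gamma kernel and $\Delta=0$ for the other two.

With sums over $t=1,\dots,T$, the NW and RNW estimators are

$$\hat m^{nw}(x)=\frac{\sum\phi(Y_t)K(X_t)}{\sum K(X_t)},\qquad \hat m^{rnw}(x)=\frac{\sum p_t\phi(Y_t)K(X_t)}{\sum p_tK(X_t)}.$$

The RNW weights (Hall and Presnell, 1999; Cai, 2001) maximize $\sum\log p_t$ subject to

$$p_t\ge0,\qquad\sum p_t=1,\qquad\sum p_t(X_t-x)K(X_t)=0.\tag{1}$$

The LL estimator $\hat{\boldsymbol\beta}(x)$ of $\boldsymbol\beta(x)=[m(x),m'(x)]^\intercal$ minimizes

$$\sum\{\phi(Y_t)-\beta_0-\beta_1(X_t-x)\}^2K(X_t)$$

over $(\beta_0,\beta_1)$. The proofs show that each estimator is well defined with probability tending to one. Its value on the remaining event is immaterial.

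### 2.2 Asymptotic Properties

Let $\mathcal F_s^t$ be the $\sigma$-algebra generated by the observations dated $s$ to $t$. The mixing coefficients are

$$\alpha(j)=\sup\left\{|\Pr(A\cap B)-\Pr(A)\Pr(B)|:A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_j^\infty\right\}.$$

Let $f$ be the density of $X_t$, and let $\sigma^2(u)=Var\{\phi(Y_t)\mid X_t=u\}$. The conditions refer to a point $x_0\ge0$, which in the main theorem is $x$ itself.

**(C1)** On a neighborhood of $x_0$ in $[0,\infty)$, the functions $m''$, $f'$ and $\sigma^2$ exist and are continuous. Also, $f(x_0)>0$.

**(C2)** The density $f$ and the joint densities of $(X_s,X_t)$, $s\ne t$, are bounded by a common constant.

**(C3)** There are $\delta>2$ and $L,l>0$ such that, for all $u,v\ge0$ and $s\neq t$,

$$
\begin{aligned}
E\{|\phi(Y_t)|^\delta\mid X_t=u\}&\le L(1+u)^l,\\
E\big[\{1+|\phi(Y_s)|\}\{1+|\phi(Y_t)|\}\mid X_s=u,X_t=v\big]&\le L(1+u)^l(1+v)^l.
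\end{aligned}
$$

**(C4)** With $r=1-2/\delta$, we have $\sum_{j\ge1}\{j\alpha(j)\}^r<\infty$.

Conditions (C1)-(C4) follow from (A1)-(A4) of GH. The rate conditions in Theorem 1 follow from their (A5), or (A5'), and (A7). To shorten the statements, put

$$B(x)=m'(x)\frac{f'(x)}{f(x)}+\frac12m''(x).$$

**Theorem 1.** *Fix $x=x_0>0$. Suppose that (C1)-(C4) hold, $b^{1/2}T\to\infty$ and $b^{5/2}T=O(1)$. Let $\omega=x$ for the Gamma and RIG kernels and $\omega=x^3$ for the IG kernel, and let*

$$V=\frac{\sigma^2(x)}{2\sqrt{\pi\omega}\,f(x)}.$$

*Then:*

*(a)* $\displaystyle\sqrt{b^{1/2}T}\,\big\{\hat m^{nw}(x)-m(x)-m'(x)\Delta-\omega B(x)b\big\}\xrightarrow{d}N(0,V)$;

*(b)* $\displaystyle\sqrt{b^{1/2}T}\begin{bmatrix}1&0\\0&b^{1/2}\end{bmatrix}\left\{\hat{\boldsymbol\beta}(x)-\boldsymbol\beta(x)-\begin{bmatrix}\frac12\omega m''(x)b\\0\end{bmatrix}\right\}\xrightarrow{d}N\left(\mathbf 0,\begin{bmatrix}1&0\\0&\frac1{2\omega}\end{bmatrix}V\right)$;

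*(c)* $\displaystyle\sqrt{b^{1/2}T}\,\big\{\hat m^{rnw}(x)-m(x)-\tfrac12\omega m''(x)b\big\}\xrightarrow{d}N(0,V)$.

**Proof.** The proof is in Appendix A.2. ■

Parts (a), (b) and (c) are Theorems 1, 2 and 3 of GH, and the first coordinate of (b) is their Corollary 1.

The proof uses the following property of the kernels. Here $K$ may be any sequence of probability densities vanishing on $(-\infty,0]$, and $x=x_T$ any positive sequence with limit $x_0$.

**(K)** For some positive $h=h_T\to0$ and some constant $C>0$, the densities $k_T(z)=hK(x+hz)$ satisfy $k_T(z)\le Ce^{-|z|/C}$ for all $z$ and converge almost everywhere to a function $k$.

By dominated convergence, $k$ is a density. Define $\mu_j=\int z^jk(z)\,dz$, $\nu_j=\int z^jk^2(z)\,dz$, and

$$\mathbf S=\begin{bmatrix}1&\mu_1\\\mu_1&\mu_2\end{bmatrix},\qquad\boldsymbol\Lambda=\begin{bmatrix}\nu_0&\nu_1\\\nu_1&\nu_2\end{bmatrix},\qquad\mathbf H=\begin{bmatrix}1&0\\0&h\end{bmatrix},\qquad V_0=\frac{\sigma^2(x_0)}{f(x_0)}.$$

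The matrix $\mathbf S$ is invertible, since its determinant is the variance of $k$.

**Theorem 2.** *Suppose that $x\to x_0$, that (C1)-(C4) and (K) hold, and that $n=Th$ satisfies $n\to\infty$ and $nh^4=O(1)$.*

*(a) If also $n\Delta^2=O(1)$, then*

$$\sqrt n\,\{\hat m^{nw}(x)-m(x)-m'(x)\Delta-\mu_2B(x)h^2\}\xrightarrow{d}N(0,\nu_0V_0).$$

*(b) The LL estimator satisfies*

$$\sqrt n\left[\mathbf H\{\hat{\boldsymbol\beta}(x)-\boldsymbol\beta(x)\}-\frac12m''(x)h^2\,\mathbf S^{-1}\begin{bmatrix}\mu_2\\\mu_3\end{bmatrix}\right]\xrightarrow{d}N(\mathbf 0,\mathbf S^{-1}\boldsymbol\Lambda\mathbf S^{-1}V_0).$$

*(c) If $\mu_1=0$, then*

$$\sqrt n\,\{\hat m^{rnw}(x)-m(x)-\tfrac12\mu_2m''(x)h^2\}\xrightarrow{d}N(0,\nu_0V_0).$$

**Proof.** The proof is in Appendix A.1. ■

Boundary points need no further probabilistic argument.

**Corollary 1.** *Let $b\to0$ and $x/b\to\kappa\in(0,\infty)$, with $\kappa>1$ for the RIG kernel. Then (K) holds with the values below. Hence Theorem 2 applies under (C1)-(C4) with $x_0=0$ and the rate conditions stated there.*

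| Kernel | $h$ | $(\mu_1,\mu_2,\mu_3)$ | $(\nu_0,\nu_1,\nu_2)$ |
|---|---|---|---|
| Gamma | $b$ | $(1,\ \kappa+2,\ 5\kappa+6)$ | $\frac{\Gamma(2\kappa+1)}{2^{2\kappa+1}\Gamma^2(\kappa+1)}\left(1,\frac12,\frac{\kappa+1}2\right)$ |
| IG | $(bx^3)^{1/2}$ | $(0,1,0)$ | $\frac1{2\sqrt\pi}\left(1,0,\frac12\right)$ |
| RIG | $b$ | $(0,\ \kappa+1,\ 3\kappa+5)$ | $\nu_j=\frac1{2\pi}\int_0^\infty(v-\kappa)^jv^{-1}e^{-(v-\kappa+1)^2/v}\,dv$ |

**Proof.** The proof is in Appendix A.3. ■

#### 2.2.1 Discussion

**What is simplified.** The interior results of GH rest on their Lemmata A1-A6 and B1-B3. Here they rest on three short lemmata and Davydov's inequality.

| Task | GH | This paper |
|---|---|---|
| Kernel integrals | Powers of kernels, Stirling's formula, moment recursions and inductions | One envelope (Lemma B1) |
| Second moments | Three covariance calculations with two cutoff sequences | One bound (Lemma A1) |
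| Normal limit | Two block sizes, five limit statements, truncation and its removal | Displays (3) and (4) |
| RNW weights | Expansion of the multiplier for each kernel, then a second appeal to blocking | $\lambda\xrightarrow{p}0$ and the series (7) |

**Regularity conditions.** Condition (A6) of GH ties $b$ to the mixing rate so that block sizes can be chosen. It is not needed here. Nor are the stronger conditions (A4') and (A5') that GH impose for the LL slope. Their (A2) literally requires $\inf_{u\ge0}f(u)>0$, which no density satisfies. We use only $f(x_0)>0$, so our proof does not rely on that inconsistency.

**Boundary design points.** For the Gamma and IG kernels, Corollary 1 gives Theorems 4 and 5 of GH, with their limiting ratio $\sigma^2/f$ read at the origin. In the Gamma NW case, $n\Delta^2=O(1)$ means $b^3T=O(1)$, so the term in $h^2$ is negligible.

For the RIG kernel we recover their bias terms but not their variances. We assume $\kappa>1$, which ensures $x>b$ and $\nu_0<\infty$. In place of $\nu_0$, GH have

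$$\frac{\kappa^{-1/2}+\frac7{16}\kappa^{-3/2}+\frac3{32}\kappa^{-5/2}}{2\sqrt\pi}.$$

This expression stays bounded as $\kappa\downarrow1$. By Fatou's lemma, $\nu_0\to\infty$ as $\kappa\downarrow1$, because $\int_0^\infty v^{-1}e^{-v}dv=\infty$. Their expression therefore cannot be exact in general. The interior results are unaffected.

## 3 Conclusion

Under (C1)-(C4) and the stated rates, the normal limits of the three asymmetric kernel estimators follow from an envelope for the rescaled kernel and a covariance bound for pairs of observations. The mixing condition enters only through that bound. Another kernel on the half-line can be treated by checking (K) and computing its mean.

## A Appendix A: Proofs of Theorems

### A.1 Proof of Theorem 2

Two lemmata are needed, both under the hypotheses of Theorem 2. Put $Z_t=(X_t-x)/h$ and $\epsilon_t=\phi(Y_t)-m(X_t)$. For a function $g$, define

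$$P(g)=\frac1n\sum_{t=1}^Tg(Z_t)k_T(Z_t),\qquad Q(g)=\frac1{\sqrt n}\sum_{t=1}^Tg(Z_t)k_T(Z_t)\epsilon_t.$$

We write $P(z)$ when $g(z)=z$, and similarly for other expressions in $z$. Call a sequence of nonrandom measurable real functions $g_T$ *polynomially bounded* if $|g_T(z)|\le A(1+|z|)^A$ for some constant $A>0$. The summands of both sums are then dominated by

$$D_t=A(1+|Z_t|)^Ak_T(Z_t)(1+|\epsilon_t|).$$

**Lemma A1.** *For $1\le\gamma\le\delta$, we have $ED_t^\gamma\le ch$. Moreover, let $s<t$, and let $U$ and $W$ be complex random variables, measurable with respect to $\mathcal F_{-\infty}^s$ and $\mathcal F_t^\infty$ respectively, with $|U|\le D_s$ and $|W|\le D_t$. Then*

$$|Cov(U,W)|\le ch\rho_{t-s},\qquad\text{where }\rho_j=\min\big[h,\{\alpha(j)/h\}^r\big].$$

*Finally, $\rho=\sum_{j\ge1}\rho_j$ tends to zero.*

**Proof of Lemma A1.** By (C3) and Jensen's inequality, $|m|$ is bounded by a polynomial. Hence (C3) also holds with $\epsilon_t$ in place of $\phi(Y_t)$, for larger $L$ and $l$. Condition on the regressors and substitute $u=x+hz$ in each integral. Since $1+u\le c(1+|z|)$, conditions (C2) and (K) give

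$$ED_t^\gamma\le ch\int(1+|z|)^ce^{-|z|/C}dz\le ch,\qquad E(D_sD_t)\le c\left\{h\int(1+|z|)^ce^{-|z|/C}dz\right\}^2\le ch^2.$$

Therefore $|Cov(U,W)|\le E(D_sD_t)+(ED_t)^2\le ch^2$. Davydov's inequality (Lemma B2), applied to real and imaginary parts, gives the second bound

$$|Cov(U,W)|\le c\,\alpha(t-s)^rh^{2/\delta}=ch\{\alpha(t-s)/h\}^r.$$

For any $\eta>0$, splitting the sum at $j=\eta/h$ gives

$$\rho\le\eta+\eta^{-r}\sum_{j>\eta/h}\{j\alpha(j)\}^r.$$

The last sum tends to zero by (C4), and $\eta$ is arbitrary. ■

**Lemma A2.** *Let $g_T$ be polynomially bounded.*

*(i) With $c$ depending on $g_T$ only through $A$,*

$$P(g_T)=\int g_T(z)k_T(z)f(x+hz)\,dz+O_p(n^{-1/2}),\qquad E\{Q(g_T)^2\}\le c.\tag{2}$$

*(ii) If $g_T\to g$ almost everywhere, then*

$$P(g_T)\xrightarrow{p}f(x_0)\int gk,\qquad Q(g_T)\xrightarrow{d}N(0,\Omega),\qquad\text{where }\Omega=\sigma^2(x_0)f(x_0)\int g^2k^2.$$

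**Proof of Lemma A2.** (i) The integral in (2) is $EP(g_T)$, and $EQ(g_T)=0$ because $E(\epsilon_t\mid X_t)=0$. By Lemma A1, each of the two unnormalized sums has variance at most $cTh(1+\rho)\le cn$. This proves (2).

(ii) Let $\xi_t=g_T(Z_t)k_T(Z_t)\epsilon_t$. Note that $k_T(z)=0$ unless $x+hz>0$, and that $\sigma^2$ is bounded by a polynomial. Dominated convergence gives the limit of $P(g_T)$, and also

$$h^{-1}E\xi_1^2=\int g_T^2(z)k_T^2(z)\sigma^2(x+hz)f(x+hz)\,dz\to\Omega.$$

Fix $\theta\in\mathbb R$. Put $e_t=\exp(i\theta\xi_t/\sqrt n)$ and $\Pi_t=e_1\cdots e_t$, with $\Pi_0=1$. Then

$$|\Pi_t|=1,\qquad|e_t-1|\le|\theta|D_t/\sqrt n,\qquad\Pi_{t-1}=1+\sum_{s=1}^{t-1}\Pi_{s-1}(e_s-1).$$

Since $\Pi_{s-1}(e_s-1)$ is $\mathcal F_{-\infty}^s$-measurable, stationarity and Lemma A1 yield

$$|E\Pi_t-Ee_1\,E\Pi_{t-1}|=\left|\sum_{s=1}^{t-1}Cov\{\Pi_{s-1}(e_s-1),\,e_t-1\}\right|\le\frac{\theta^2}{n}\,ch\rho=\frac{c\theta^2\rho}{T}.\tag{3}$$

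As $|Ee_1|\le1$, iteration over $t=1,\dots,T$ gives

$$\big|E\exp\{i\theta Q(g_T)\}-(Ee_1)^T\big|\le c\theta^2\rho\to0.\tag{4}$$

Let $\gamma=\min(\delta,3)>2$, so that $|e^{iy}-1-iy+y^2/2|\le|y|^\gamma$ for real $y$. Since $E\xi_1=0$ and $E|\xi_1|^\gamma\le ch$,

$$Ee_1=1-\frac{\theta^2E\xi_1^2}{2n}+O(hn^{-\gamma/2})=1-\frac{\theta^2\Omega/2+o(1)}{T}.$$

Thus $(Ee_1)^T\to e^{-\theta^2\Omega/2}$, and (4) completes the proof. ■

We now turn to the estimators. For $x+hz\ge0$, let

$$q(z)=q_T(z)=h^{-2}\{m(x+hz)-m(x)-hm'(x)z\}.$$

For other $z$, where $k_T$ vanishes, let $q(z)=m''(x_0)z^2/2$. By Taylor's theorem, $q(z)\to m''(x_0)z^2/2$ for every $z$.

The sequence $q$ is polynomially bounded. Indeed, for a small fixed $\eta>0$, (C1) gives $|q(z)|\le cz^2$ when $|hz|\le\eta$. When $|hz|>\eta$, use $h^{-2}\le z^2/\eta^2$ and the polynomial bound on $m$. Lemma A2 therefore gives

$$P(z^j)\xrightarrow{p}f(x_0)\mu_j,\qquad P(z^jq)\xrightarrow{p}\tfrac12m''(x_0)f(x_0)\mu_{j+2}.\tag{5}$$

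All three parts start from the identity

$$\phi(Y_t)=m(x)+hm'(x)Z_t+h^2q(Z_t)+\epsilon_t.\tag{6}$$

Because $\sqrt n\,h^2=O(1)$, the coefficient of $h^2$ in a bias term matters only up to $o_p(1)$. In particular, it may be evaluated at either $x$ or $x_0$.

#### A.1.1 Proof of part (a)

By (6),

$$\sqrt n\{\hat m^{nw}(x)-m(x)\}=\frac{\sqrt n\{m'(x)hP(z)+h^2P(q)\}+Q(1)}{P(1)}.$$

Where $k_T(z)>0$, the quotient $\{f(x+hz)-f(x)\}/h$ is bounded in absolute value by $c|z|$, by (C1) and (C2). For fixed $z$, it differs from $f'(x_0)z$ by $o(1)$. Also, $h\int zk_T(z)\,dz=\Delta$. Hence (2) and dominated convergence give

$$hP(z)=f(x)\Delta+h^2\{\mu_2f'(x_0)+o(1)\}+O_p(hn^{-1/2}).$$

Since $\sqrt n\,\Delta$ and $\sqrt n\,h^2$ are bounded and $h\to0$, it follows from (5) that

$$\sqrt n\{\hat m^{nw}(x)-m(x)-m'(x)\Delta-\mu_2B(x)h^2\}=\frac{Q(1)}{f(x_0)}+o_p(1).$$

By Lemma A2, the limit is $N(0,\nu_0V_0)$. ■

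#### A.1.2 Proof of part (b)

By (6), the normal equations are

$$\begin{bmatrix}P(1)&P(z)\\P(z)&P(z^2)\end{bmatrix}\sqrt n\,\mathbf H\{\hat{\boldsymbol\beta}(x)-\boldsymbol\beta(x)\}=\sqrt n\,h^2\begin{bmatrix}P(q)\\P(zq)\end{bmatrix}+\begin{bmatrix}Q(1)\\Q(z)\end{bmatrix}.$$

By (5), the matrix on the left converges in probability to $f(x_0)\mathbf S$, and $[P(q),P(zq)]^\intercal$ converges to $\frac12m''(x_0)f(x_0)[\mu_2,\mu_3]^\intercal$. Lemma A2, applied to all functions $g(z)=a_0+a_1z$, and the Cramér-Wold device give

$$[Q(1),Q(z)]^\intercal\xrightarrow{d}N\{\mathbf 0,\sigma^2(x_0)f(x_0)\boldsymbol\Lambda\}.$$

The claim follows from Slutsky's lemma. ■

#### A.1.3 Proof of part (c)

**(i) The weights.** This step is a form of the usual empirical likelihood argument (Owen, 1990). Let $w(z)=zk_T(z)/C^2$. Then $|w|\le1$ by (K), and $w_t=w(Z_t)$ equals $(X_t-x)K(X_t)/C^2$. For $|\lambda|\le1/2$, define

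$$G(\lambda)=\frac{C^2}{n}\sum\frac{w_t}{1+\lambda w_t}=P\left(\frac z{1+\lambda w}\right)=P(z)-\lambda P\left(\frac{zw}{1+\lambda w}\right).$$

Since $zw\ge0$, we have $P\{zw/(1+\lambda w)\}\ge\frac23P(zw)$. By Lemma A2 and $\mu_1=0$,

$$P(z)\xrightarrow{p}0,\qquad P(zw)\xrightarrow{p}f(x_0)\nu_2/C^2>0.$$

We may therefore work on the event $P(zw)>3|P(z)|$, whose probability tends to one. There $G$ is continuous and strictly decreasing, with $G(-1/2)>0>G(1/2)$. Its root $\lambda$ satisfies

$$|\lambda|\le\frac{3|P(z)|}{2P(zw)}=o_p(1).$$

Put $\chi=1/(1+\lambda w)$ and $p_t=\chi(Z_t)/T>0$. Then $\sum p_tw_t=0$ and $\sum p_t=\sum p_t(1+\lambda w_t)=1$, so (1) holds. Any other solution $(p_t')$ of (1) satisfies

$$\sum\log(p_t'/p_t)<\sum(p_t'/p_t-1)=T\sum p_t'(1+\lambda w_t)-T=0.$$

Hence the $p_t$ are the RNW weights.

**(ii) The limit.** Since $P(\chi z)=G(\lambda)=0$, identity (6) gives

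$$\sqrt n\{\hat m^{rnw}(x)-m(x)\}=\frac{\sqrt n\,h^2P(\chi q)+Q(\chi)}{P(\chi)}.$$

We have $|\chi-1|\le2|\lambda|$, and both $P(1)$ and $P(|q|)$ are $O_p(1)$. Thus $P(\chi)=P(1)+o_p(1)$ and $P(\chi q)=P(q)+o_p(1)$.

The function $\chi$ depends on the whole sample through $\lambda$, so Lemma A2 does not apply directly to $Q(\chi)$. Expanding $\chi$ in a geometric series gives

$$|Q(\chi)-Q(1)|=\left|\sum_{j\ge1}(-\lambda)^jQ(w^j)\right|\le2|\lambda|\sum_{j\ge1}2^{-j}|Q(w^j)|.\tag{7}$$

Each power $w^j$ is nonrandom and bounded by one. By (2), $E|Q(w^j)|\le c$ uniformly in $j$ and $T$. The last series in (7) therefore has bounded expectation, and $Q(\chi)=Q(1)+o_p(1)$. With (5), this gives

$$\sqrt n\{\hat m^{rnw}(x)-m(x)-\tfrac12\mu_2m''(x)h^2\}=\frac{Q(1)}{f(x_0)}+o_p(1)\xrightarrow{d}N(0,\nu_0V_0).\qquad\blacksquare$$

### A.2 Proof of Theorem 1

The condition $b^{5/2}T=O(1)$ forces $b\to0$. By Lemma B1, (K) holds with $h=\sqrt{\omega b}$ and the standard normal density $k$. Hence

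$$(\mu_1,\mu_2,\mu_3)=(0,1,0),\qquad(\nu_0,\nu_1,\nu_2)=\frac1{2\sqrt\pi}\left(1,0,\frac12\right).$$

Moreover, $n=\omega^{1/2}b^{1/2}T\to\infty$, and both $nh^4$ and $n\Delta^2$ are $O(b^{5/2}T)=O(1)$. All three parts of Theorem 2 apply. Substituting $\sqrt{b^{1/2}T}=\omega^{-1/4}\sqrt n$ and $b^{1/2}=\omega^{-1/2}h$ gives the stated limits. ■

### A.3 Proof of Corollary 1

The IG kernel is covered by Lemma B1, since $bx\to0$. For the other two kernels, take $h=b$ and put $\kappa_T=x/b$ and $v=\kappa_T+z$. For $v>0$, the function $k_T(z)$ equals

$$\frac{v^{\kappa_T}e^{-v}}{\Gamma(\kappa_T+1)}\quad\text{(Gamma)},\qquad\frac{e^{\kappa_T-1}}{\sqrt{2\pi v}}\exp\left\{-\frac v2-\frac{(\kappa_T-1)^2}{2v}\right\}\quad\text{(RIG)},$$

and it vanishes for $v\le0$. Both expressions are at most $ce^{-v/2}$; for the second, this uses $\kappa>1$. Since $|z|\le v+\kappa_T$, the envelope in (K) follows. For $z\ne-\kappa$, the limit $k(z)$ is obtained by replacing $\kappa_T$ with $\kappa$.

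In the Gamma case, $v$ has under $k$ the Gamma law with shape $\kappa+1$ and scale $1$. As a function of $v$, $k^2$ is the tabulated $\nu_0$ times the Gamma density with shape $2\kappa+1$ and scale $1/2$. The moments of these two laws give the first row of the table.

In the RIG case, $v$ has under $k$ the moment generating function

$$(1-2s)^{-1/2}\exp\{(\kappa-1)(1-\sqrt{1-2s})\},\qquad s<1/2.$$

Its first three cumulants are $\kappa$, $\kappa+1$ and $3\kappa+5$, which give the $\mu_j$. The tabulated formula for $\nu_j$ is its definition. ■

## B Appendix B: Auxiliary Results

Lemma B1 verifies (K) for the three kernels together. Lemma B2 states the quoted covariance inequality.

**Lemma B1.** *Let $\tau=\sqrt{b/x}$ for the Gamma and RIG kernels and $\tau=\sqrt{bx}$ for the IG kernel. If $x$ is bounded and $\tau\to0$, then (K) holds with $h=\tau x$ and $k(z)=e^{-z^2/2}/\sqrt{2\pi}$.*

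**Proof of Lemma B1.** As a function of $v=u/x>0$, each kernel is proportional to $a(v)\exp\{-\psi(v)/\tau^2\}$, with $a$ and $\psi$ as follows.

| Kernel | $a(v)$ | $\psi(v)$ |
|---|---|---|
| Gamma | $1$ | $v-1-\log v$ |
| IG | $v^{-3/2}$ | $(v-1)^2/(2v)$ |
| RIG | $v^{-1/2}\exp\{(1-\tau^2/2)/v-1\}$ | $(v-1)^2/(2v)$ |

Let $\tilde k_T(z)$ be this expression at $v=1+\tau z$, and zero if $1+\tau z\le0$. Then $k_T=\tilde k_T/\int\tilde k_T$. In every row, $\psi(1)=\psi'(1)=0$, $\psi''(1)=1$ and $a(1+\tau z)\to1$. Hence $\tilde k_T(z)\to e^{-z^2/2}$ for each $z$.

In every row we also have

$$\psi(v)\ge\frac{(v-1)^2}{2(1+|v-1|)},\qquad a(v)\le e^{3+3\psi(v)}.$$

For the Gamma kernel, the first inequality follows from $\psi(v)=\int_1^v(y-1)y^{-1}dy$, and the second is trivial. For the other two, the first follows from $v\le1+|v-1|$. The second follows from $a(v)\le e^{3/(2v)}$ and $1/(2v)\le1+\psi(v)$.

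Once $\tau^2\le1/6$, these inequalities give, for $1+\tau z>0$,

$$\tilde k_T(z)\le\exp\left\{3-\frac{\psi(1+\tau z)}{2\tau^2}\right\}\le\exp\left\{3-\frac{z^2}{4(1+|z|)}\right\}\le e^{4-|z|/4}.$$

By dominated convergence, $\int\tilde k_T\to\sqrt{2\pi}$. Both requirements of (K) follow. ■

**Lemma B2. (Davydov, 1968; see Hall and Heyde, 1980, Corollary A.2)** *Let $s<t$ and $\delta>2$. Let $U$ and $W$ be real random variables with finite absolute moments of order $\delta$, measurable with respect to $\mathcal F_{-\infty}^s$ and $\mathcal F_t^\infty$ respectively. Then*

$$|Cov(U,W)|\le8\,\alpha(t-s)^{1-2/\delta}\,(E|U|^\delta)^{1/\delta}(E|W|^\delta)^{1/\delta}.$$

## References

[1] Bardet, J.-M., P. Doukhan, G. Lang, and N. Ragache (2008): "Dependent Lindeberg Central Limit Theorem and Some Applications," *ESAIM: Probability and Statistics*, 12, 154-172. Lemma numbering follows arXiv:math/0701872.

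[2] Belzile, L. R., A. Desgagné, C. Genest, and F. Ouimet (2022): "Normal Approximations for the Multivariate Inverse Gaussian Distribution and Asymmetric Kernel Smoothing on $d$-Dimensional Half-Spaces," arXiv:2209.04757.

[3] Cai, Z. (2001): "Weighted Nadaraya-Watson Regression Estimation," *Statistics & Probability Letters*, 51, 307-318.

[4] Chen, S. X. (2000): "Probability Density Function Estimation Using Gamma Kernels," *Annals of the Institute of Statistical Mathematics*, 52, 471-480.

[5] Coulon-Prieur, C., and P. Doukhan (2000): "A Triangular Central Limit Theorem under a New Weak Dependence Condition," *Statistics & Probability Letters*, 47, 61-68.

[6] Davydov, Yu. A. (1968): "Convergence of Distributions Generated by Stationary Stochastic Processes," *Theory of Probability and Its Applications*, 13, 691-696.

[7] El Machkouri, M. (2011): "Asymptotic Normality of the Parzen-Rosenblatt Density Estimator for Strongly Mixing Random Fields," *Statistical Inference for Stochastic Processes*, 14, 73-84; arXiv:1008.1342.

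[8] El Machkouri, M., X. Fan, and L. Reding (2020): "On the Nadaraya-Watson Kernel Regression Estimator for Irregularly Spaced Spatial Data," *Journal of Statistical Planning and Inference*, 205, 92-114.

[9] Gospodinov, N., and M. Hirukawa (2008): "Time Series Nonparametric Regression Using Asymmetric Kernels with an Application to Estimation of Scalar Diffusion Processes," Discussion Paper CIRJE-F-573, University of Tokyo. All numbering refers to this version. A later version appeared as "Nonparametric Estimation of Scalar Diffusion Models of Interest Rates Using Asymmetric Kernels," *Journal of Empirical Finance*, 19 (2012), 595-609.

[10] Hall, P., and C. C. Heyde (1980): *Martingale Limit Theory and Its Application.* New York: Academic Press.

[11] Hall, P., and B. Presnell (1999): "Intentionally Biased Bootstrap Methods," *Journal of the Royal Statistical Society, Series B*, 61, 143-158.

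[12] Hoffmann, T., and N. S. Jones (2015): "Unified Treatment of the Asymptotics of Asymmetric Kernel Density Estimators," arXiv:1512.03188.

[13] Masry, E., and J. Fan (1997): "Local Polynomial Estimation of Regression Functions for Mixing Processes," *Scandinavian Journal of Statistics*, 24, 165-179.

[14] Neumann, M. H. (2013): "A Central Limit Theorem for Triangular Arrays of Weakly Dependent Random Variables, with Applications in Statistics," *ESAIM: Probability and Statistics*, 17, 120-134.

[15] Newman, C. M. (1980): "Normal Fluctuations and the FKG Inequalities," *Communications in Mathematical Physics*, 74, 119-128.

[16] Owen, A. (1990): "Empirical Likelihood Ratio Confidence Regions," *Annals of Statistics*, 18, 90-120.

[17] Rio, E. (1995): "About the Lindeberg Method for Strongly Mixing Sequences," *ESAIM: Probability and Statistics*, 1, 35-61.

[18] Rosa, A. C., and M. E. Nogueira (2016): "Nonparametric Estimation of a Regression Function Using the Gamma Kernel Method in Ergodic Processes," arXiv:1605.07520.

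[19] Scaillet, O. (2004): "Density Estimation Using Inverse and Reciprocal Inverse Gaussian Kernels," *Journal of Nonparametric Statistics*, 16, 217-226.
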